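# Necessary and Sufficient Track Conditions for Integer-Optimal Train Scheduling Polytopes

Claude

*Autonomous unpublished manuscript*

Barah, Seifi, and Ostrowski showed that the linear relaxation of the space-time model for train scheduling is integer-optimal when speeds are fixed, departure windows are shorter than travel times, and the objective is monotone. This paper replaces these hypotheses by two conditions on individual tracks. The conditions can be tested in time polynomial in the size of the model, and they allow variable speeds, arbitrarily long windows, and non-monotone objectives. If every track meets them, a feasible relaxation is integer-optimal. Conversely, any track that violates one of them and has a feasible relaxation can be placed in a network whose other tracks have fixed speeds and short windows, and whose relaxation is feasible but has no integer-optimal solution. We also show that the integrality those authors suggested for variable speeds fails in general. Finally, we determine which tracks make scheduling NP-hard when their copies are combined with fixed-speed, short-window tracks.

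*Key words:* Non-periodic Train Scheduling Problem, Space-Time Network, Integer-Optimal Polytopes, Variable Speeds

---

## 1. Introduction

In non-periodic train scheduling, trains with given routes compete for tracks that hold one train at a time. Space-time formulations, such as those of Brännlund et al. (1998) and Caprara et al. (2002), describe each train by a flow and each track by packing constraints. Knowing when their linear relaxations are exact tells a solver which decisions need branching.

Several exactness results are known for related models. The time-indexed polytope of precedence constraints without resources is integral; Möhring et al. (2001) trace the history of this result. Bärmann et al. (2018) gave totally unimodular formulations under the more general hypothesis of staircase compatibility and applied them to railway timetabling. Cohen et al. (2004) proved that binary submodular cost functions form a maximal tractable class of soft constraints, and Kolmogorov et al. (2015) characterized the constraint languages solved by the basic linear relaxation. These results concern formulations that encode precedences or allowed combinations directly. They do not say when the occupancy constraints of a track already suffice.

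For the occupancy formulation, Barah et al. (2019) proved integer optimality when speeds are fixed, every departure window is shorter than the corresponding travel time, and the objective is monotone. They used this theorem to reduce the number of binary variables. They left variable speeds open, and suggested that the polytope might be integral whenever the arcs available to a train on a track share a time period. For fixed speeds and short windows, integrality is a short step from the precedence result above, and we claim no novelty for that case.

In this paper, we give the exact form of their theorem. Theorem 1 states two conditions on a track that are sufficient for integer optimality. It also shows that they are necessary if the track is to keep the relaxation exact in every network of fixed-speed, short-window tracks. Necessity has to be understood in some such sense. For a single instance, deciding whether the relaxation has an integer-optimal solution is NP-hard, since with a zero objective it includes one-machine feasibility with release times and deadlines (Garey and Johnson 1979, problem SS1).

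Three of our tools are standard: rounding with a common threshold (Lovász 1983, Bertsimas et al. 1999), the Monge exchange argument (Hoffman 1963), and the derivation of hardness from one failure of submodularity (Cohen et al. 2004). The new parts are the conditions themselves, a construction that imposes arbitrary implications between event times using only short-window trains, and the facet argument that proves necessity.

Section 2 describes the model. Section 3 contains the main theorem, followed by a decomposition result in Section 3.1 and extensions in Section 3.2. Section 4 treats complexity, and Section 5 concludes.

## 2. The Basic Model

The railway network is an arbitrary graph whose edges are tracks. A train is a sequence of *moves*, each of which traverses one track. Let $M_e$ be the set of moves on track $e$.

Move $i$ has a finite set $A_i$ of *arcs*. An arc $[u,v)$, with integers $u<v$, departs at $u$, arrives at $v$, and *covers* the periods $u,\dots,v-1$. Two arcs *overlap* if they cover a common period. Arc $a\in A_i$ has profit $\rho_{ia}$ and variable $x_{ia}$. If move $j$ directly follows move $i$ in the same train, it has a dwell time $D_j\ge 0$, and waiting in period $t$ before $j$ has penalty $\mu_{jt}$ and variable $w_{jt}$. All data are rational, and $t$ ranges over a finite horizon containing all arcs and dwell times.

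Define the cumulative departures and arrivals

$$F_i(t)=\sum_{[u,v)\in A_i,\ u\le t}x_{i,[u,v)},\qquad G_i(t)=\sum_{[u,v)\in A_i,\ v\le t}x_{i,[u,v)}.$$

The linear relaxation is

$$\max\ \sum_{i,a}\rho_{ia}x_{ia}-\sum_{j,t}\mu_{jt}w_{jt} \tag{1}$$

subject to

$$\sum_{a\in A_i}x_{ia}=1,\quad x_{ia}\ge0\qquad\text{for every move } i, \tag{2}$$

$$w_{jt}=G_i(t-D_j)-F_j(t)\ge0\qquad\text{for all } t \text{ and consecutive moves } i,j, \tag{3}$$

$$\sum_{i\in M_e}\bigl(F_i(t)-G_i(t)\bigr)\le1\qquad\text{for all } t \text{ and tracks } e. \tag{4}$$

Let $P_{LP}$ be its feasible region. An integer point of $P_{LP}$ is a *timetable*. The *track polytope* $Q_e$ is defined by (2) and (4) for the moves in $M_e$ alone. A *selection* on $e$ picks one arc for each of its moves, and it has a *collision* in any period covered by two picked arcs. A selection without collisions is a *schedule*. Thus the schedules are the integer points of $Q_e$.

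Move $i$ is *standard* if its arcs are $[u,u+\epsilon_i)$ for all integers $u$ in a window $[\underline T_i,\overline T_i]$. The model of Barah et al. (2019) is the case in which all moves are standard. Constraint (3) is their flow conservation constraint summed over time, and their source and sink arcs can be represented by moves on private tracks. In our notation their hypotheses are the following.

**Condition 1** Every move is standard and has $\overline T_i-\underline T_i<\epsilon_i$.

**Condition 2** Profits are nonnegative and non-increasing in the departure time, and $\mu\ge0$.

We call a track *narrow* if its moves satisfy Condition 1.

## 3. Polyhedral Study of the Model

With variable speeds, a common period for the arcs of each move does not ensure integrality, even for two trains on a line. The following table gives the possible departures on three consecutive tracks.

| | Track 1 | Track 2 | Track 3 |
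|---|---|---|---|
| Train 1 | 0 or 1 | 2 or 3 | 6 or 7, after a dwell of 1 |
| Train 2 | 2 or 3 | 6 or 7, after a dwell of 2 | 8 or 9 |

All travel times are 2, except that train 1 may take either 2 or 4 periods on track 2. The arcs of each move share a period. Consider the face of $P_{LP}$ on which no train waits, train 1 uses only $[2,6)$ and $[3,5)$ on track 2, and (4) is tight in period 2 on track 1 and in period 8 on track 3.

Let $\beta$ and $\gamma$ be the weights of the earlier departures of trains 1 and 2 on track 1. The first tight constraint gives $(1-\beta)+\gamma=1$. On track 2 the earlier departure of train 1 leads to the later arrival, so the second gives $\beta+\gamma=1$. The point $\beta=\gamma=\frac12$ is feasible, and hence is a fractional vertex.

We now state the new conditions. Fix a track $e$ with $Q_e\neq\emptyset$. An arc is *live* if its variable is positive at some point of $Q_e$. A period is *contested* if live arcs of at least two moves cover it. Period $t$ is a *handover period from $i$ to $j$* if

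- $i$ and $j$ are distinct and are exactly the moves with a live arc covering $t$;
- every live arc of $i$ departs at or before $t$; and
- every live arc of $j$ arrives after $t$.

For points supported on live arcs, constraint (4) in such a period becomes the *handover inequality*

$$F_j(t)\le G_i(t). \tag{5}$$

Two arcs $[u,v')$ and $[u',v)$ of one move *cross* if $u<u'$ and $v<v'$.

**Condition 3** Every selection of live arcs that has a collision has one in a handover period.

**Condition 4** Whenever live arcs $[u,v')$ and $[u',v)$ of a move $i$ cross, both $[u,v)$ and $[u',v')$ belong to $A_i$, and

$$\rho_{i,[u,v)}+\rho_{i,[u',v')}\ge\rho_{i,[u,v')}+\rho_{i,[u',v)}.$$

Condition 4 is vacuous for standard moves. When all moves on the track are standard, Proposition 1 below gives Condition 3 a simpler form: any two overlapping live arcs of different moves share a handover period.

**THEOREM 1.**

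*(a) Suppose $P_{LP}\ne\emptyset$ and every track meets Conditions 3 and 4. Then (1)–(4) has an integer-optimal solution, for arbitrary $\mu$. If, in addition, no two live arcs of a move cross, then $P_{LP}$ is integral.*

*(b) Suppose a track $e$ with $Q_e\neq\emptyset$ violates Condition 3 or Condition 4. Then there is an instance containing $e$, with the same arcs and profits, in which all other tracks are narrow, $\mu\geq0$, and (1)–(4) is feasible but has no integer-optimal solution. If $e$ has a schedule, this instance has a timetable.*

Both parts use the same rounding. For $x$ satisfying (2) and $\theta\in(0,1]$, let $x^\theta$ assign to move $i$ the interval $[u_i^\theta,v_i^\theta)$ defined by

$$u_i^\theta\le t\iff\theta\le F_i(t),\qquad v_i^\theta\le t\iff\theta\le G_i(t). \tag{6}$$

Since $G_i(t)\le F_i(t-1)$, this interval is nonempty. It covers $t$ exactly when $\theta\in(G_i(t),F_i(t)]$. In general it need not be an arc.

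*Proof of Theorem 1(a).* Let $\bar x\in P_{LP}$. Among the points of $P_{LP}$ with the same $F$ and $G$ and at least the same objective value, choose $x$ to maximize $\sum_i\sum_{[u,v)} uv\,x_{i,[u,v)}$.

Suppose crossing arcs $[u,v')$ and $[u',v)$ both have positive weight in $x$. Remove a small weight $\eta$ from each, and add $\eta$ to each of $[u,v)$ and $[u',v')$. This preserves $F$, $G$, and $w$. By Condition 4 it does not decrease the objective. It increases the auxiliary sum by $\eta(u'-u)(v'-v)>0$, a contradiction.

The support of each move can therefore be ordered so that both departures and arrivals are non-decreasing. By (6), $x^\theta=\bar x^\theta$ picks arc $a$ of move $i$ for a set of $\theta$ of length $x_{ia}$. Hence $x^\theta$ consists of live arcs and $x=\int_0^1x^\theta\,d\theta$.

By (6), rounding preserves every inequality between two cumulative values. In particular, $x^\theta$ satisfies (3) and (5). It has no collision in a handover period, so by Condition 3 it has no collision at all. Thus every $\bar x^\theta$ is a timetable, and their average objective value is at least that of $\bar x$. Taking $\bar x$ optimal proves the first assertion. If no live arcs cross, we may take $x=\bar x$, so every point of $P_{LP}$ is an average of timetables. $\square$

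This proof also gives a polynomial test for the conditions. Live arcs are found by linear programming, and Condition 4 is then checked directly. The two arcs it requires are automatically live, as the exchange above shows. Let $\Delta_e$ be the set of points supported on live arcs that satisfy (2), and let $H_e\subseteq\Delta_e$ be defined by the handover inequalities.

Given Condition 4, Condition 3 is equivalent to $H_e=Q_e$, which is again tested by linear programming. Indeed, the equality immediately implies Condition 3. Conversely, the proof applied to a point of $H_e$ produces an average of schedules with the same $F$ and $G$, so that point satisfies (4).

For part (b), we first show that narrow tracks can impose arbitrary implications between event times. An *event* $c$ is the departure or the arrival of a move $i$, and $Y_c$ denotes $F_i$ or $G_i$ accordingly. If all arcs under consideration lie in $[0,W]$, let $y(x)$ be the vector of the values $Y_c(t)$ with $0\le t<W$. A selection is determined by this vector.

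**LEMMA 1.** *Let tracks be given whose arcs lie in $[0,W]$, together with a list $\mathcal R$ of inequalities $Y_{c'}(t')\le Y_c(t)$ between coordinates of $y$. Let $Q(\mathcal R)$ be the set of points in the product of their track polytopes that satisfy $\mathcal R$. In time polynomial in $W$ and the size of the data, one can construct a network consisting of these tracks and narrow tracks, and a sum $\varphi$ of variables, such that:*

*(i) the face $\varphi=0$ of $P_{LP}$ projects onto $Q(\mathcal R)$, and integer points of $Q(\mathcal R)$ lift to integer points of this face;*

*(ii) on this face, each coordinate of $y$ equals a sum of variables of an added move;*

*(iii) if every given track has a schedule, the network has a timetable.*

*Proof of Lemma 1.* By adding trivial inequalities, we may assume that every event occurs in $\mathcal R$. Put $\epsilon=W+1$. Each added move is standard, with travel time $\epsilon$ and a window $[K,K+W]$, so it satisfies Condition 1. We call $K$ its *base*, and its departure time minus $K$ its *offset*.

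Give each original move its own train. For each occurrence of an event $c$ in $\mathcal R$, add to the train of $c$ a *probe* move on a new track with two new stations. The bases of the probes are distinct multiples of $10\epsilon$, negative for departure events and positive for arrival events. Each train runs its moves in order of base, with the original move counted as having base 0.

For an inequality $Y_{c'}(t')\le Y_c(t)$ whose probes for $c$ and $c'$ have bases $K$ and $K'$, add a *courier* train with two moves, run in order of base:

- one on the track of the probe of $c$, with base $K+\epsilon+t$;
- one on the track of the probe of $c'$, with base $K'+t'+1-W-\epsilon$.

Join consecutive moves of every train by two further added moves, on private tracks through a new station. The bases being joined differ by at least $6\epsilon$. We can therefore choose the connecting bases and nonnegative dwell times so that the waiting time between two moves is the increase in offset. Here the departure time of an original move serves as its offset toward earlier moves, and its arrival time serves as its offset toward later moves.

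Let $\varphi$ be the sum of all waiting variables and all courier variables with offsets $1,\dots,W-1$. On the face $\varphi=0$, the offset of each probe of $c$ has cumulative distribution $Y_c$, which proves (ii). Also, each courier has some weight $\lambda$ on offset 0 and weight $1-\lambda$ on offset $W$, the same on all its moves.

On the track of the probe of $c$, the courier arc with offset $W$ overlaps no probe arc. The arc with offset 0 overlaps exactly the probe arcs with offset greater than $t$, and all these arcs cover period $K+\epsilon+t$. So (4) on this track is equivalent to $\lambda+1-Y_c(t)\le1$.

On the track of the probe of $c'$, the courier arc with offset 0 arrives by time $K'$ and overlaps no probe arc. The arc with offset $W$ overlaps exactly the probe arcs with offset at most $t'$, and all these arcs cover period $K'+t'$. So (4) here is equivalent to $1-\lambda+Y_{c'}(t')\le1$.

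The added tracks thus impose precisely $Y_{c'}(t')\le\lambda\le Y_c(t)$. Choosing $\lambda=Y_c(t)$ gives the required lift and proves (i).

For (iii), fix schedules of the given tracks. In each original train, use offset 0 before the original move and offset $W$ after it. A courier with $K'<K$ uses offset 0 on the track of $c'$, waits, and uses offset $W$ on the track of $c$. A courier with $K<K'$ uses offset 0 throughout if $K<0$, and offset $W$ throughout if $K>0$. By the overlaps just listed, there is no collision. $\square$

Let $g$ be any affine function of $y$. By (ii), profits on the added moves realize $g$ on the face, up to a constant. Now subtract a large multiple of $\varphi$ from the objective, which gives $\mu\ge0$. If $Q(\mathcal R)\neq\emptyset$, all optimal solutions then lie on the face, because $P_{LP}$ has finitely many vertices. They project to maximizers of

$$\rho x+g(y(x))\quad\text{over } Q(\mathcal R). \tag{7}$$

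Call a track with $Q_e\ne\emptyset$ *roundable* if $x^\theta$ is a schedule for all $x\in Q_e$ and all $\theta$.

**LEMMA 2.** *On a roundable track, each move $i$ has a live "first" arc $\underline a_i$ with the earliest departure and arrival among its live arcs, and a live "last" arc $\bar a_i$ with the latest departure and arrival. The first arcs form a schedule, and so do the last arcs. Number the moves in the order of their first arcs, and write $i\to j$ if $i\ne j$ and $\bar a_i$ overlaps $\underline a_j$. Then:*

*(i) if $i\to j$, then $i$ precedes $j$ in every schedule, and in particular $i<j$;*

*(ii) a handover period from $i$ to $j$ is covered by $\bar a_i$ and $\underline a_j$, and by neither $\underline a_i$ nor $\bar a_j$.*

*Proof of Lemma 2.* Take $x\in Q_e$ positive on all live arcs. Rounding with $\theta$ near 0 gives the first arcs, and rounding with $\theta=1$ gives the last arcs.

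If $i\to j$, every live arc of $i$ departs before every live arc of $j$ arrives. So $j$ cannot precede $i$, which proves (i).

In a handover period $t$ from $i$ to $j$, the arc $\bar a_i$ departs by $t$. It arrives after $t$ because some live arc of $i$ does. Symmetrically, $\underline a_j$ covers $t$. The rest of (ii) holds because the first arcs form a schedule and so do the last arcs. $\square$

*Proof of Theorem 1(b).* Shift time so that the arcs of $e$ lie in $[0,W]$. Suppose that every feasible instance built from $e$ by Lemma 1, with the objective described after that lemma, has an integer-optimal solution. Then (7) has an integer maximizer whenever it is feasible. We show that Conditions 3 and 4 follow. The final assertion of (b) is Lemma 1(iii).

**CLAIM 1.** *The track is roundable, and $\rho x\le\int_0^1\rho x^\theta\,d\theta$ for every $x\in Q_e$.*

Fix $x$, and let $\mathcal R$ contain every inequality between two coordinates that holds at $y(x)$. Any two coordinates are compared in $\mathcal R$. Hence the 0–1 vectors satisfying $\mathcal R$ form a chain $y^0,\dots,y^m$, and are affinely independent.

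By (6), the vector of $x^\theta$ is one of these, and $y(x)=\sum_k\lambda_ky^k$, where $\lambda_k$ is the length of the set of $\theta$ giving $y^k$. Each such set is empty or has positive length.

Choose $g$ with $g(y^k)=-\rho\sigma^k$ if $y^k$ is the vector of a schedule $\sigma^k$, and $g(y^k)=N$ otherwise. Every integer point of $Q(\mathcal R)$ has value 0 in (7). Since $x\in Q(\mathcal R)$,

$$\rho x+\sum_k\lambda_k\,g(y^k)\le0\qquad\text{for every } N.$$

Letting $N\to\infty$ shows that $\lambda_k=0$ unless $y^k$ is the vector of a schedule. The remaining inequality is the claim.

**CLAIM 2.** *$Q_e$ has the same dimension as $\Delta_e$.*

We show that each contested period $t$ is left uncovered by some schedule. If the schedule of first arcs or the schedule of last arcs does so, we are done. Otherwise, some $\bar a_i$ and some $\underline a_j$ cover $t$. If $i=j$, all live arcs of $i$ cover $t$, so no other move has a live arc there and $t$ is not contested. Hence $i\to j$ and $i<j$.

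Give the moves up to $i$ their first arcs and the other moves their last arcs. By Lemma 2(i), this is a schedule. It leaves $t$ uncovered, since $\underline a_j$ is the only first arc and $\bar a_i$ the only last arc covering $t$.

Average these schedules with a point of $Q_e$ that is positive on all live arcs. The result satisfies all live nonnegativity constraints and all contested constraints (4) strictly. The uncontested constraints hold throughout $\Delta_e$. This proves the claim.

**CLAIM 3.** *$Q_e=H_e$.*

By Claim 2, it suffices to consider a facet of $Q_e$ that is not defined by a nonnegativity constraint, and to show that a handover inequality defines it. Such a facet is defined by (4) for a contested period $t$, and all live variables are positive on its relative interior.

Let $x$ lie in that relative interior. The intervals $(G_i(t),F_i(t)]$ are pairwise disjoint because the track is roundable. Their lengths sum to 1 because (4) is tight. So they partition $(0,1]$. The nonempty intervals belong exactly to the moves with a live arc covering $t$.

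Suppose there are at least three such moves. Two adjacent intervals give

$$F_j(t)=G_k(t)\in(0,1)$$

for some $j\neq k$. A sum of variables of one move that takes a fractional value is not constant on $\Delta_e$. Therefore $F_j(t)=G_k(t)$ defines a hyperplane in the affine hull of $\Delta_e$. This hyperplane differs from that of the facet, because the latter also depends on the occupancy of a third move, which is fractional at $x$. Finitely many such hyperplanes cannot cover the relative interior of the facet, a contradiction.

Hence there are exactly two such moves, with intervals $(0,\lambda]$ for some $j$ and $(\lambda,1]$ for some $i$. Thus $G_j(t)=0$ and $F_i(t)=1$. Since $x$ is positive on all live arcs, $t$ is a handover period from $i$ to $j$. This proves the claim, and with it Condition 3.

Finally, let live arcs $[u,v')$ and $[u',v)$ of move $i$ cross. Give all smaller-numbered moves their first arcs and all larger-numbered moves their last arcs. By Lemma 2, no live arc of $i$ then produces a collision in a handover period. By Claim 3, each of the two crossing arcs completes a schedule.

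The midpoint of these two schedules rounds to $[u,v)$ for $\theta\le\frac12$ and to $[u',v')$ for $\theta>\frac12$, with the other moves unchanged. Claim 1 now gives Condition 4. $\square$

For standard moves, imposing Condition 2 does not avoid these counterexamples. Append to every train a move on a private track with a single arc, late enough to restrict nothing. The total waiting of a train after a move $i$ is then a constant minus the mean departure time of $i$.

For an added move $i$, we may therefore add $C-Bu$ to the profit of its arc departing at $u$, and add $B$ to all later waiting penalties of its train. The objective changes only by a constant. For large $B$ and $C$, all added moves satisfy Condition 2. So if the moves of $e$ are standard and satisfy Condition 2, the instance in (b) can be chosen to meet every hypothesis of Barah et al. (2019), except for Condition 1 on the single track $e$.

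In their model, Condition 3 can also be checked one pair of arcs at a time.

**PROPOSITION 1.** *Suppose $Q_e\ne\emptyset$ and all moves on $e$ are standard. Then Condition 3 holds if and only if every two overlapping live arcs of different moves cover a common handover period.*

*Proof of Proposition 1.* The pairwise property clearly implies Condition 3. Conversely, assume Condition 3. The proof of Theorem 1(a) shows that $e$ is roundable, so Lemma 2 applies. Call a pair $i<j$ *bad* if these moves have overlapping live arcs with no common handover period. Suppose a bad pair exists, and choose one with $j-i$ smallest.

Let $U$ be the set of other moves from which $i$ or $j$ can be reached along $\to$. Select the two offending arcs, the first arcs on $U$, and the last arcs elsewhere. By Condition 3, this selection has a collision in a handover period, say from $m$ to $k$.

By Lemma 2, $m\to k$, move $m$ is not on its first arc, and move $k$ is not on its last arc. Hence $k\in U\cup\{i,j\}$ and $m\in\{i,j\}$. Since $m<k\le j$, we have $m=i$. The choice of arcs excludes $k=j$. So there is a path $i\to k\to\dots\to k'\to j$, possibly with $k=k'$.

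Write $\underline u$ and $\bar u$ for the departure times of first and last arcs. Then

$$\bar u_i<\underline u_k+\epsilon_k\le\underline u_j<\bar u_i+\epsilon_i\le\bar u_k\le\bar u_{k'}<\underline u_j+\epsilon_j. \tag{8}$$

The strict inequalities follow, in order, from $i\to k$, the overlap of the offending arcs, and $k'\to j$. The others follow from the order of the moves in the schedules of first and last arcs.

By (8), $\underline u_j$ lies in the window of $k$. The corresponding arc $b=[\underline u_j,\underline u_j+\epsilon_k)$ of $k$ is contained in $\underline a_j\cup\bar a_k$.

Let $V$ be the set of moves other than $k$ that can be reached from $k$; it contains $j$. Select $b$ for $k$, the last arcs on $V$, and the first arcs elsewhere. The last arcs on $V$ depart after $\bar a_k$ arrives, so they miss $b$. The selected first arcs miss $\underline a_j$. They also miss $\bar a_k$ and the last arcs on $V$, by the definition of $V$. So this is a schedule, and $b$ is live.

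By (8), $b$ overlaps $\bar a_i$. A handover period common to them would be from $i$ to $k$, and so would be covered by $\underline a_k$. But $\underline a_k$ arrives by time $\underline u_j$ and misses $b$. Thus $i,k$ is a bad pair with $k<j$, a contradiction. $\square$

### 3.1. Decomposing the $P_{LP}$ Region into Integer-Optimal Polytopes

Two simple hypotheses imply Condition 3. The first includes Condition 1, so Theorem 1(a) contains the theorem of Barah et al. (2019).

**COROLLARY 1.** *A track with $Q_e\neq\emptyset$ meets Condition 3 in each of the following cases:*

*(i) every move has a period covered by all its arcs;*

*(ii) the moves can be numbered so that, for $i<j$, every live arc of $i$ departs no later and arrives no later than every live arc of $j$.*

*Proof of Corollary 1.* In case (i), no live arc of another move covers the common period of a move. Numbering the moves by these periods gives (ii).

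In case (ii), suppose live arcs of $i<j$ cover $t$. Then all live arcs of $i$ depart by $t$, and all live arcs of $j$ arrive after $t$. If three moves had live arcs covering $t$, all live arcs of the middle one would therefore cover $t$, and the other two arcs could not be live. So every contested period is a handover period. $\square$

Case (ii) allows arbitrarily long windows. For example, let move $k$ have the window $[kN,(k+1)N]$, with a common travel time $\epsilon\le N$. The extended formulation of Barah et al. (2019) uses about $N/\epsilon$ binary variables for each of these moves. The next result shows that none is needed, and extends their decomposition to variable speeds.

Let $\epsilon_i$ be the shortest travel time of move $i$, and partition its departure times into blocks of $\epsilon_i$ consecutive integers. For each block $I$, introduce

$$z_{iI}=\sum_{[u,v)\in A_i,\ u\in I}x_{i,[u,v)},\qquad z_{iI}\in\{0,1\}. \tag{9}$$

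**COROLLARY 2.** *Suppose the requirement of Condition 4 holds for all crossing arcs, live or not. Impose (9) only for the moves on tracks that violate Condition 3. If the resulting mixed-integer program is feasible, it has an optimal solution with integer $x$ and $w$.*

*Proof of Corollary 2.* Fix $z$ at its value in an optimal solution. This restricts each affected move to one block, and all arcs departing in a block cover its last period. Corollary 1(i) gives Condition 3 on the affected tracks. The exchange in Condition 4 keeps the same two departure times, so that condition survives the restriction. The other tracks are unchanged, and Theorem 1(a) applies. $\square$

### 3.2. Extensions to the Model

*Variable-Speed Trains:*

Suppose the arcs of each move share a period, as in the question left open by Barah et al. (2019), and that $P_{LP}\ne\emptyset$. Condition 3 then holds by Corollary 1, so only Condition 4 is at issue.

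The travel times of two crossing arcs differ by at least 2. Hence $P_{LP}$ is integral if the travel times of each move differ by at most 1. The example opening Section 3 shows that a difference of 2 is enough to destroy integrality.

Now suppose each move may use every arc whose departure, arrival, and travel time lie in three prescribed intervals. Suppose also that its profit has the form

$$\rho_{i,[u,v)}=f_i(u)+f_i'(v)-\psi_i(v-u),$$

with $f_i$ and $f_i'$ arbitrary and $\psi_i$ convex, as for a convex energy cost. The exchange in Condition 4 replaces two travel times by two intermediate ones with the same sum. Thus Condition 4 holds and the relaxation is integer-optimal. Without a common period, Corollary 2 still applies to such moves, and the choice of speed needs no binary variables.

*Connections and Headways:*

The exchange and the rounding in the proof of Theorem 1(a) preserve every constraint $Y_{c'}(t')\le Y_c(t)$. Part (a) therefore remains valid when such constraints are added, provided the relaxation stays feasible. They express passenger connections, maximum dwell times, and headways between trains whose order is prescribed.

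## 4. Computational Complexity

When a track fails the conditions of Theorem 1, one may ask whether a stronger formulation would repair it. For schedules $\sigma$ and $\sigma'$, let $\sigma\wedge\sigma'$ give each move the earlier of its two departures and the earlier of its two arrivals. Let $\sigma\vee\sigma'$ give it the later ones. Call the track *supermodular* if these are always schedules and

$$\rho(\sigma\wedge\sigma')+\rho(\sigma\vee\sigma')\ge\rho\sigma+\rho\sigma'.$$

**THEOREM 2.** *Fix a track $e$ that has a schedule, together with its profits. Consider the instances in which every track is either narrow or a time-shifted copy of $e$. If $e$ is supermodular, an optimal timetable can be found, when one exists, in time polynomial in the size of the model. Otherwise, finding one is NP-hard.*

*Proof of Theorem 2.* Suppose $e$ is supermodular. For each copy, write $x$ as a convex combination of the schedules of that copy. This adds a constant number of variables per copy. Take an optimal solution of the resulting linear program.

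If two incomparable schedules $\sigma,\sigma'$ of a copy have positive weight, move equal weight from them to $\sigma\wedge\sigma'$ and $\sigma\vee\sigma'$. This preserves $F$ and $G$ and does not decrease the profit. It strictly increases the weighted sum of $s(\sigma)^2$, where $s(\sigma)$ is the sum of all event times of $\sigma$.

Hence some optimal solution with the same $F$ and $G$ is supported on a chain of schedules in every copy. Rounding picks these schedules in proportion to their weights. Narrow tracks and constraints (3) are handled as in Theorem 1(a). So the roundings of the solution we started from are optimal timetables.

Now suppose $e$ is not supermodular, and shift its arcs into $[0,W]$. For a 0–1 vector $y$, let $h(y)$ be the profit of the schedule with vector $y$, or $-\infty$ if there is none. There are vectors $y^1,y^2$ of schedules whose coordinatewise minimum $y^-$ and maximum $y^+$ satisfy

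$$h(y^-)+h(y^+)<h(y^1)+h(y^2).$$

Let $X_1$ be the set of coordinates equal to 1 only in $y^1$, and define $X_2$ likewise. Both sets are nonempty.

An affine function $g$ can take any values on these four vectors subject to $g(y^-)+g(y^+)=g(y^1)+g(y^2)$. Choose it so that $h+g$ vanishes at $y^1$ and $y^2$ and is negative at $y^-$ and $y^+$. Then subtract from $g$ a large multiple of the Hamming distance to $y^1$ on the coordinates outside $X_1\cup X_2$. For some $\delta>0$, we now have $h+g\le-\delta$ at every 0–1 vector, other than $y^1$ and $y^2$, that is constant on $X_1$ and constant on $X_2$.

Given a graph with $n$ vertices, take one copy of $e$ for each vertex and each edge. Use Lemma 1 to require that each copy be constant on $X_1$, with value $\xi$, and constant on $X_2$, with value $\zeta$. For each edge $pq$, also require

$$\xi_p\le\xi_{pq},\qquad \xi_q\le\zeta_{pq}.$$

As the objective, use the sum of $h+g$ over all copies, plus $\frac{\delta}{n+1}\sum_p\xi_p$. The sum $\varphi$ in Lemma 1 is an integer on timetables, so a penalty of polynomial size forces $\varphi=0$ at an optimum.

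In a solution of nonnegative value, every copy has vector $y^1$ or $y^2$. Thus $\xi_{pq}+\zeta_{pq}=1$, and $\{p:\xi_p=1\}$ is an independent set. Conversely, given an independent set $S$, use $y^1$ for the vertices in $S$ and for the edges $pq$ with $p\in S$, and use $y^2$ elsewhere. This is feasible and has value $\delta|S|/(n+1)$. The optimal value therefore determines the maximum size of an independent set. $\square$

Two cases show how little room there is beyond Condition 1. First, for any $\epsilon\geq1$, take two standard moves with travel time $\epsilon$ and window $[0,\epsilon]$. The departures $(0,\epsilon)$ and $(\epsilon,0)$ give schedules, but $(0,0)$ does not. Replacing $<$ by $\le$ in Condition 1 thus makes the problem NP-hard.

Second, take a single move that departs at 0 or 1 and has travel time 2 or 4. All its arcs cover period 1. The arcs $[0,4)$ and $[1,3)$ are available, but $[0,3)$ is not. So the variable-speed problem is NP-hard even when the arcs of every move share a period.

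## 5. Conclusion

Conditions 3 and 4 describe exactly which tracks keep the space-time relaxation integer-optimal in every network of fixed-speed, short-window tracks. Tracks that meet them can also be combined freely with one another. This extends the theorem and the decomposition of Barah et al. (2019) to classes of long windows and variable speeds, and it answers their question on variable speeds.

Our necessity and hardness results use general networks and tracks of unit capacity. We do not know whether the same conditions are necessary when the network is restricted to a single line, and we have not tested the reduced formulation computationally.
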